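# Counting rarely firing neurons in the presence of overlapping spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike sorting usually begins by projecting each recorded spike onto a few directions. Li and Loh (2011) use one direction and count the neurons as the atoms of a mixing distribution whose continuous part is due to overlapping spikes. This article asks how rarely a neuron may fire and still be counted, and how the answer depends on the number $r$ of directions. Suppose that at most $k+1$ spikes overlap and that the spike shapes are analytic but unknown. If $r\le k$, the smallest detectable share of $n$ spikes in general decays more slowly than any power of $n$. If $r>k$, and a set of rare shapes of small volume is excluded, the minimax share is
$$n^{-1/2}\exp\{\Theta((\log n)^{k/r}\log\log n)\}.$$
The upper bound is attained by a method-of-moments estimator under an arbitrary noise distribution, which is learned from the silent region of the spike train. The lower bound holds for known Gaussian noise.

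## 1. Introduction

An electrode in the brain picks up the spikes of several neurons at once, and one task of spike sorting is to find out how many there are [cf. Lewicki (1998), Brown, Kass and Mitra (2004)]. Neurons are told apart by their spike shapes. When several fire at nearly the same time, their spikes add up to a shape that varies continuously with the time lags. A neuron that seldom fires has to be recognized against this continuum.

Li and Loh (2011) project the spikes onto one direction and count the large eigenvalues of a trigonometric moment matrix of order $p$. Their tuning rule presumes that each neuron produces a share of the spikes exceeding $1/(p+1)$. Under Gaussian noise it also restricts $p$ to order $\sqrt{\log n}$. They point to small shares when discussing an undercount in their data example. One may ask whether this limitation is due to their estimator, to the overlaps themselves or to the use of a single projection. We shall show that for typical spike shapes it is due to the projection.

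Let $S_1,\ldots,S_n\in\mathbb R^d$ be the spikes, sampled at times $t_1,\ldots,t_d$ of an aligned window. Let $A$ be a fixed $r\times d$ matrix with orthonormal rows. We observe i.i.d. vectors
$$X_i=AS_i=\theta_i+\eta_i,\qquad i=1,\ldots,n,$$
where the signal $\theta_i$ is independent of the noise $\eta_i$. The silent region supplies an independent i.i.d. sample $Y_1,\ldots,Y_m$, $m\ge n$, from the law of $\eta_1$. Voltage is scaled so that $\theta_i\in K_r=[-1,1]^r$.

If neuron $j$ has waveform $w_j$, its isolated spikes have signal $\mu_j=A(w_j(t_i))_{i\le d}$. An overlap of neurons $j_0,\ldots,j_k$, aligned on the first of them, has signal
$$\gamma(\tau)=\mu_{j_0}+\sum_{l=1}^kA\big(w_{j_l}(t_i-o_l-\ell_l\tau_l)\big)_{i\le d},\qquad\tau\in K_k,\tag{1}$$
where $o_l+\ell_l\tau_l$ is the $l$th lag. For overlaps of fewer neurons, some coordinates of $\tau$ are idle. The law of $\theta_i$ is therefore
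$$G=\sum_{j=1}^{\nu}\pi_j\delta_{\mu_j}+\sum_{a=1}^N\rho_aG_a.\tag{2}$$
Here all weights are positive, and $G_a$ is the law of $\gamma_a(\tau)$ when $\tau$ has density $g_a$ with respect to the uniform distribution $d\tau$ on $K_k$. Everything in (2) is unknown, and the target is $\nu$.

For $s\ge1$ and a positive integer $B$, let $\mathcal G(s,B)$ be the class of models (2) that satisfy the following conditions.

**Condition (I).** $\nu+N\le B$, $|\mu_i-\mu_j|\ge1/B$ for $i\ne j$, and $1/B\le g_a\le B$.

**Condition (II).** $|\partial^\alpha\gamma_a|_\infty\le B^{|\alpha|}(\alpha!)^s$ on $K_k$ for every multi-index $\alpha$. At each point of $K_k$, some derivative of $\gamma_a$ of order between $1$ and $B$ has length at least $1/B$.

**Condition (III).** $\rho_a\le B\pi_j$ whenever overlap $a$ involves neuron $j$.

Every nonconstant analytic map from $K_k$ to $K_r$ satisfies Condition (II) with $s=1$ and some $B$. The Gevrey classes $s>1$ contain waveforms of finite duration. The lag densities need not be smooth. Our upper bounds use only Conditions (I)–(III), and not the additive form (1).

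The *background* of neuron $j$ consists of the points $\mu_i$, $i\ne j$, and the maps $\gamma_a$ of the overlaps that do not involve $j$. It does not depend on $w_j$. Let $\Gamma_j$ be the union of the ranges of these maps. Table 1 summarizes the results, with $\Theta(\cdot)$ denoting upper and lower bounds up to constant factors.

**Table 1.** *Smallest share $\pi_j$ at which neuron $j$ can be counted, in the worst case over $\mathcal G(1,B)$, for Gaussian noise and large $B$*

| Position of $\mu_j$ | Number of projections | Smallest share |
|---|---|---|
| On $\Gamma_j$ | any $r$ | $(\log n)^{-\Theta(1)}$ |
| Away from $\Gamma_j$ | $r\le k$ | $n^{-\Theta(1/\log\log n)}$ |
| Outside a set of small volume | $r>k$ | $n^{-1/2}\exp\{\Theta((\log n)^{k/r}\log\log n)\}$ |

The third row is the main result. For pairwise overlaps, one projection requires more spikes than any power of $1/\pi_j$, whereas two projections typically require $\pi_j^{-2-o(1)}$ spikes.

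Moment matrices were used to find the order of a finite mixture by Lindsay (1989) and Dacunha-Castelle and Gassiat (1997). Gassiat and Naulet (2026) give minimax results for finite Gaussian mixtures. At fixed order and separation their critical weight is of order $n^{-1/2}$, which is the benchmark when there are no overlaps. Karapetyan et al. (2026) separate atoms from a continuous part on the line, using exact moments and assuming disjoint supports. Near-polynomial rates for local features of infinite Gaussian mixtures are studied in the preprint arXiv:2612.13478. The first two rows of Table 1 are included mainly for contrast with the third.

A smooth manifold observed with Gaussian noise can in general be estimated only at a logarithmic rate [cf. Genovese et al. (2012)]. The work closest to ours is González-Sanz et al. (2025). They use the kernel of a debiased moment matrix to obtain nearly parametric rates for an algebraic set of fixed degree under known Gaussian noise. Our overlap sets need not be algebraic, so the degree has to grow with $n$. This growth is the source of the exponential factor in Table 1.

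Several of our tools are borrowed. Counting dimensions to find polynomials that nearly vanish on a smooth set is familiar from number theory and pluripotential theory [cf. Bombieri and Pila (1989), Coman, Levenberg and Poletsky (2005)]. The condition $sk<r$ used below occurs in Eroshkin (2009) as a criterion for pluripolarity. Our statistic is related to the filters of Capon (1969) and Cox, Zeskind and Owen (1987). The lower bounds start from the usual moment-matching argument [cf. Wu and Yang (2020)].

Section 2 introduces localized moment matrices and shows that they separate atoms from overlaps. Section 3 turns them into an estimator. Section 4 gives the lower bounds, and Section 5 discusses the scope of the results. The proofs are collected in the Appendix. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r,k,s,B$ and may change from line to line.

## 2. Some localized moment matrices

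Let $p\ge2$ be an integer, put $\omega=p^{-2}$ and define
$$u(\theta)=\Big(\frac{\sin\omega\theta_1}{2\omega},\ldots,\frac{\sin\omega\theta_r}{2\omega}\Big),$$
where subscripts now denote coordinates. On $K_r$ we have $|u|_\infty\le1/2$ and
$$|\theta-x|/4\le|u(\theta)-u(x)|\le|\theta-x|/2.\tag{3}$$
A polynomial of degree $O(p)$ in $u(\theta)$ is a trigonometric polynomial in $\theta$ with frequencies $O(1/p)$. Every characteristic function is close to $1$ at such frequencies. For this reason no assumption on the noise will be needed.

Let $T_j$ be the Chebyshev polynomials, and put $\bar T_0=1$ and $\bar T_j=\sqrt2\,T_j$ for $j\ge1$. Let $\phi(\theta)$ be the vector with entries $\prod_{i=1}^r\bar T_{\alpha_i}(u_i(\theta))$, $\alpha\in\{0,\ldots,4p\}^r$. For $x\in K_r$, define
$$M_p(x)=\int\phi(\theta)\phi(\theta)'\{1-(p\log p)^2|u(\theta)-u(x)|^2\}\,dG(\theta),$$
$$\lambda_p(x)=\max\{v'M_p(x)v:\ v'\phi(x)=1,\ |v|^2\le4(2/p)^r\}.\tag{4}$$
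Thus $\lambda_p(x)$ is positive when some admissible weight $(v'\phi)^2$ concentrates $G$ around $x$ on the scale $1/(p\log p)$.

**Theorem 1.** *There are positive constants $C,\beta,p_0$, depending only on $r,k,s,B$, such that the following holds for all $G\in\mathcal G(s,B)$, $x\in K_r$ and integers $p\ge p_0$, $L\ge1$.*

*(a) If $|x-\mu_j|>1/p$ for every $j$, then $\lambda_p(x)\le0$.*

*(b) For each $j$ there is a set $E_j(p,L)\subset K_r$, determined by the background of neuron $j$ and of volume at most $CL^{sk}p^{-r}$, with the following property. If $|x-\mu_j|_\infty\le p^{-2}$, then*
$$\lambda_p(x)\ge\pi_j/2-\xi_j,$$
*where $\xi_j$ is the smallest applicable value among*
$$\begin{cases}p^{-\beta}&\text{in all cases},\\ e^{-\beta p}&\text{if }\operatorname{dist}(\mu_j,\Gamma_j)\ge1/B,\\ C^pe^{-2L}&\text{if }\mu_j\notin E_j(p,L).\end{cases}$$

The last case rests on a dimension count. A filter has about $p^r$ coefficients, and about $L^{sk}$ linear conditions suppress the background to accuracy $e^{-L}$. If $r>sk$, one can therefore take $L$ of order $\log n$ with $p$ of much smaller order.

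## 3. An estimator for $\nu$

The entries of $M_p(x)$ are known linear combinations of the trigonometric moments
$$c_z=\int e^{\mathbf i\omega z'\theta}\,dG(\theta),\qquad z\in\mathbb Z^r,\quad|z|_\infty\le8p+2.$$
As in Li and Loh (2011), we estimate these by
$$\hat c_z=\frac{n^{-1}\sum_{i=1}^ne^{\mathbf i\omega z'X_i}}{m^{-1}\sum_{l=1}^me^{\mathbf i\omega z'Y_l}},$$
with $\hat c_z=0$ if the denominator vanishes. Substitution gives a real symmetric matrix $\hat M_p(x)$ and, through (4), a statistic $\hat\lambda_p(x)$. The maximization is a trust-region problem of dimension $O(p^r)$ [cf. Moré and Sorensen (1983)].

Mark a point $x$ of the grid $K_r\cap p^{-2}\mathbb Z^r$ if
$$\hat\lambda_p(x)>\varepsilon_n:=n^{-1/2}p^{20rp}.$$
Join two marked points if their distance is at most $2/p$. The estimator $\hat\nu$ is the number of connected components of the resulting graph.

**Theorem 2.** *Let the noise have any distribution on $\mathbb R^r$. There is an $n_0$, depending only on that distribution and on $r,k,s,B$, with the following property. Suppose that $n\ge n_0$, $p\ge\log\log n$, $\varepsilon_n\le1$ and $G\in\mathcal G(s,B)$. Then for any $L\ge1$, with probability at least $1-n^{-2}$,*
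$$\#\{j:\pi_j>2\xi_j+4\varepsilon_n\}\le\hat\nu\le\nu.$$

The first consequence holds for any number of projections.

**Corollary 1.** *Let $p=\lfloor\log n/(80r\log\log n)\rfloor$. There is a $c>0$ such that, for large $n$, $P(\hat\nu=\nu)\ge1-n^{-2}$ for every $G\in\mathcal G(s,B)$ in which each neuron satisfies either $\pi_j\ge(\log n)^{-c}$ or*
$$\operatorname{dist}(\mu_j,\Gamma_j)\ge1/B\quad\text{and}\quad\pi_j\ge n^{-c/\log\log n}.$$
*In particular, $\hat\nu\to\nu$ almost surely for each fixed $G$.*

This tuning depends on neither $G$ nor the noise. The consistency argument of Li and Loh (2011) needs $p$ to exceed a number depending on $G$, a nonvanishing noise characteristic function and a bounded overlap density. For $r=k=1$, the last requirement fails whenever $\gamma_a'$ has a zero. Condition (II) permits such zeros.

**Corollary 2.** *Suppose that $r>sk$.*

*(a) Given $\delta>0$, take $L=\lceil\log n\rceil$ and $p=\lceil(CL^{sk}/\delta)^{1/r}\rceil$, with $C$ as in Theorem 1. Then each $E_j(p,L)$ has volume at most $\delta$. There are constants $c,C_\delta>0$ such that, for large $n$, $P(\hat\nu=\nu)\ge1-n^{-2}$ for every $G\in\mathcal G(s,B)$ in which each neuron satisfies either $\pi_j\ge(\log n)^{-c}$ or*
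$$\mu_j\notin E_j(p,L)\quad\text{and}\quad\pi_j\ge n^{-1/2}\exp\{C_\delta(\log n)^{sk/r}\log\log n\}.\tag{5}$$

*(b) Fix $\kappa\in(sk/r,1)$. Let $L$ be the power of $2$ in $[\log n,2\log n)$ and take $p=\lceil L^\kappa\rceil$. Hold the $\mu_j$ and $\gamma_a$ fixed, and let the weights and lag densities vary with $n$ within $\mathcal G(s,B)$. The background of each neuron $j$ determines a Lebesgue null set $E_j^*$ with the following property. If $\mu_j\notin E_j^*$ for all $j$, and $\min_j\pi_j\ge n^{-1/2+\epsilon}$ for a fixed $\epsilon>0$, then $P(\hat\nu=\nu)\ge1-n^{-2}$ for large $n$.*

Suppose that the waveforms are drawn independently and each $\mu_j$ has a density. Since the background of neuron $j$ does not involve $w_j$, the null sets in (b) are then avoided with probability one.

## 4. Lower bounds

In this section the noise is $N(0,\sigma^2I_r)$ with $\sigma>0$ known. Let $G_0\in\mathcal G(s,B)$, and let $x\in K_r$ be at distance at least $1/B$ from its atoms.

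We say that a share $\pi_*=\pi_*(n)$ *can be hidden at $x$* if, for large $n$, there is a $G_1\in\mathcal G(s,2B)$ with two properties. First, $G_1$ has the atoms and overlap maps of $G_0$, together with one more atom of mass $\pi_*$ at $x$. Second, the total variation distance between the laws of the data under $G_0$ and $G_1$ tends to zero. For any estimator of $\nu$, the two error probabilities then add up to at least $1-o(1)$.

**Theorem 3.** *Fix $G_0\in\mathcal G(s,B)$.*

*(a) If $x$ is in the range of some $\gamma_a$, then any share $\pi_*=o((\log n)^{-(s+1)k})$ can be hidden at $x$.*

*(b) Suppose that the derivative of some $\gamma_a$ has rank $r$ at some point. Then there is a constant $C=C(G_0)$ such that any share $\pi_*\le n^{-C/\log\log n}$ can be hidden at every $x$.*

The hypothesis of (b) can hold only if $r\le k$. It is automatic if $r=1$ and there is any overlap. Hence no estimator based on one fixed projection attains a polynomial rate. Part (a) shows that some exceptional set is needed in Corollary 2.

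The next theorem shows that the exponential factor in (5) is necessary.

**Theorem 4.** *Let $r>k\ge1$. There are constants $B$ and $c>0$ and models $G_0=G_0(n)\in\mathcal G(1,B)$, each with $k+1$ neurons of share $1/(k+2)$ and one overlap of the form (1), such that any share*
$$\pi_*\le n^{-1/2}\exp\{c(\log n)^{k/r}\log\log n\}$$
*can be hidden at every $x$, uniformly in $x$.*

The same $G_0$ serves for all $x$, so the bound is not evaded by discarding a set of small volume. Corollary 2(a) and Theorem 4 give the third row of Table 1. With $A=I_d$, Theorem 4 applies to all estimators that use the complete spikes.

## 5. Concluding remarks

For analytic shapes, one should retain at least as many projections as there are spikes in the largest overlap. The overlaps then typically cost a factor $n^{o(1)}$ in the smallest detectable share, and we have determined the order of the logarithm of that factor.

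Li and Loh (2011) discuss whether the silent sample should be much larger than the spike sample. Our upper bounds use $m=n$ and our lower bounds treat the noise as known, so a larger $m$ does not change Table 1.

The results are asymptotic. The threshold $\varepsilon_n$ was chosen for ease of proof and is far too large for practical sample sizes, and no claim is made about finite sample performance. Sharpness is proved for $s=1$ and Gaussian noise, and the least favorable waveforms depend on $n$. For $s>1$ we do not know whether the condition $r>sk$ is necessary. The matrix $A$ has been treated as nonrandom. Finally, Condition (II) excludes lags at which an overlap map is flat, as happens when the second of two finite-duration spikes leaves the window altogether.

## Appendix

Write $\mathcal B(x,R)$ for the open Euclidean ball of radius $R$ about $x$.

**Proof of Theorem 1.** Regarded as polynomials in $u$, the entries of $\phi$ are orthonormal for the product arcsine law on $K_r$. Let $\psi$ be the subvector of $\phi$ indexed by $\{0,\ldots,p\}^r$. The identity
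$$\sum_{j=0}^p\bar T_j(\cos t)^2=p+\frac12+\frac{\sin(2p+1)t}{2\sin t}$$
and the bound $|u|_\infty\le1/2$ give $|\psi(\theta)|^2\ge(p/2)^r$ on $K_r$. In particular, the constraint set in (4) is nonempty.

Also $|\phi|^2\le(9p)^r$ for all $u\in K_r$. By Bernstein's inequality, any $Q=v'\phi$ with $|v|^2\le4(2/p)^r$ therefore satisfies
$$|Q(\theta)|\le C,\qquad|Q(\theta)-Q(\tilde\theta)|\le Cp|\theta-\tilde\theta|\qquad\forall\theta,\tilde\theta\in K_r.\tag{6}$$
Put $\Lambda=p\log p$ and
$$F(\theta)=Q(\theta)^2\{1-\Lambda^2|u(\theta)-u(x)|^2\},$$
so that $v'M_p(x)v=\int F\,dG$.

(a) Let $v$ be admissible in (4). By (6), there is a constant $c_1\le1$ such that $Q\ge1/2$ on $K_r\cap\mathcal B(x,c_1/p)$. By (3), $F\le-3Q^2$ outside $\mathcal B(x,8/\Lambda)$. Hence
$$\int F\,dG\le C\,G(\mathcal B(x,8/\Lambda))-\tfrac34G(\mathcal B(x,c_1/p)).$$
For large $p$ neither ball contains an atom, and the ratio of their radii tends to zero. By Lemma 1 below, the right-hand side is then nonpositive.

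(b) Let $W$ be a subspace of $\mathbb R^{(p+1)^r}$, with orthogonal projector $\Pi$, such that
$$|\Pi\psi(\mu_j)|^2\ge|\psi(\mu_j)|^2/2.\tag{7}$$
Put $v_0=\Pi\psi(\mu_j)/|\Pi\psi(\mu_j)|^2$ and $P=v_0'\psi$. Then $v_0\in W$, $P(\mu_j)=1$ and $|v_0|^2\le2(2/p)^r$.

Let $l$ be the odd member of $\{p,p+1\}$. The function $\chi(y)=\{2T_l(y/2)/(ly)\}^2$ is a polynomial of degree at most $2p$. It satisfies $\chi(0)=1$ and $0\le\chi(y)\le\min\{1,4/(py)^2\}$ for $|y|\le2$. Define
$$R(\theta)=\Big\{1-\frac{|u(\theta)-u(\mu_j)|^2}{4r}\Big\}^{\lfloor p/2\rfloor}\prod_{i=1}^r\chi(u_i(\theta)-u_i(\mu_j)).$$
As a polynomial in $u$, $R$ has degree at most $3p$ in each variable and takes values in $[0,1]$ on $K_r$. Thus $PR=v_1'\phi$, and $|v_1|\le|v_0|$ by Parseval's identity. By (6), $(PR)(x)=1+O(1/p)$. Hence $v=v_1/(PR)(x)$ is admissible for large $p$.

With this $v$, the atom at $\mu_j$ contributes at least $3\pi_j/4$ to $\int F\,dG$, because $\Lambda|x-\mu_j|\to0$. Writing $y=|\theta-\mu_j|$, we obtain from (3)
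$$R(\theta)\le\min\{1,C(py)^{-2},e^{-cpy^2}\},\qquad-F(\theta)\le C\Lambda^2P(\theta)^2R(\theta)^2(y^2+p^{-4}).\tag{8}$$
In particular, $-F\le C(\log p)^2\min\{1,(py)^{-2}\}$. Splitting at $y=p^{-1/2}$ and using Lemma 1, we find
$$-\int F\,dG_a\le C(\log p)^2(p^{-\beta_0/2}+p^{-1})\le p^{-\beta}$$
for any fixed $\beta\le\beta_0/3$ and large $p$. The same bound holds for $-F(\mu_i)$, $i\ne j$. Taking $W$ to be the whole space proves the first case.

By Conditions (I) and (III), the overlaps that involve neuron $j$ subtract at most $B^2\pi_jp^{-\beta}\le\pi_j/4$. So only the background remains to be considered in the other two cases. If $\operatorname{dist}(\mu_j,\Gamma_j)\ge1/B$, then (8) gives $-F\le e^{-\beta p}$ on $\Gamma_j$ and at the other atoms, provided $\beta$ is small enough. This proves the second case.

For the third case, let $W$ consist of the vectors $w$ for which $f=w'\psi$ has two properties:

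- $f(\mu_i)=0$ for all $i\ne j$;
- for every background map, all the polynomials $f_I$ of Lemma 2 below are zero.

These are at most $B+BCL^{(s-1)k}L^k\le CL^{sk}$ linear conditions, and they are determined by the background. Let
$$E_j(p,L)=\{\theta\in K_r:|\Pi\psi(\theta)|^2<|\psi(\theta)|^2/2\}.$$
On this set $|(I-\Pi)\psi|^2>(p/2)^r/2$. The Jacobian of $u$ and the arcsine density are both bounded below, so orthonormality gives
$$\int_{K_r}|(I-\Pi)\psi(\theta)|^2\,d\theta\le C\operatorname{tr}(I-\Pi)\le CL^{sk}.$$
The volume bound follows from Markov's inequality.

If $\mu_j\notin E_j(p,L)$, then (7) holds. For $z\in\mathbb C^r$ with $|z|_\infty\le2$ we have $|u_i(z)|\le2$, and hence $|P(z)|\le C5^{rp}$ by the Chebyshev recurrence. Lemma 2 now gives $|P|\le C^pe^{-L}$ on $\Gamma_j$, while $P$ vanishes at the other atoms. By (8), the background subtracts at most $C^pe^{-2L}$. ∎

**Lemma 1.** *Under Conditions (I) and (II) there are constants $C$ and $\beta_0\in(0,1]$ such that*
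$$G_a(\mathcal B(x,R'))\le C(R'/R)^{\beta_0}G_a(\mathcal B(x,R))\qquad\forall x\in\mathbb R^r,\ 0<R'\le R\le1.$$

**Proof.** Write $\gamma=\gamma_a$. Let $I\subset K_k$ be a closed cube with center $\tau_I$ and half-side $t$, and let $S_I=\max_I|\gamma-x|$. Let $V$ be the Taylor polynomial of degree $B$ at $0$ of the map $z\mapsto\gamma(\tau_I+tz)-x$, and put $\|V\|=\max_{K_k}|V|$.

By Condition (II), some coefficient of $V$ has length at least $ct^B$, so $\|V\|\ge ct^B$. The remainder is at most $Ct^{B+1}\le Ct\|V\|$. For small $t$, it follows that $\|V\|/2\le S_I\le2\|V\|$. It also follows that $|\gamma-x|\le\lambda S_I$ implies $|V|\le(2\lambda+Ct)\|V\|$ at the corresponding point.

The polynomials of degree at most $B$ with $\|V\|=1$ form a compact set, and each has a null zero set. So the measure of $\{|V|\le\epsilon\|V\|\}$ tends to zero with $\epsilon$, uniformly in $V$. We can therefore fix $\lambda\in(0,1)$ and a dyadic number $t_0$ such that, whenever $t\le t_0$,
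$$S_I\ge ct^B,\qquad\operatorname{vol}\{\tau\in I:|\gamma-x|\le\lambda S_I\}\le2^{-k-1}B^{-2}\operatorname{vol}(I).\tag{9}$$

Let $R\le R_0:=ct_0^B$. The relatively open set $U=\{|\gamma-x|<R\}$ is the union of its maximal closed dyadic subcubes, and these have disjoint interiors. By (9), $U$ contains no cube of half-side $t_0$. The parent of each maximal cube therefore has half-side at most $t_0$. It also has $S_I\ge R$, by maximality.

Applying (9) to these parents and summing gives
$$\operatorname{vol}\{|\gamma-x|<\lambda R\}\le\operatorname{vol}(U)/(2B^2).$$
Since $1/B\le g_a\le B$, we get $G_a(\mathcal B(x,\lambda R))\le G_a(\mathcal B(x,R))/2$. Iteration proves the lemma for $R\le R_0$, and enlarging $C$ covers $R\le1$. ∎

**Lemma 2.** *Let $\gamma$ satisfy Condition (II) and let $L\ge1$ be an integer. Then $K_k$ can be divided into at most $CL^{(s-1)k}$ congruent cubes $I$ with the following property. To each entire function $f$ on $\mathbb C^r$ there corresponds, linearly in $f$, a polynomial $f_I$ of total degree less than $L$ such that*
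$$\max_I|f\circ\gamma-f_I|\le Ce^{-L}\|f\|,\qquad\text{where }\|f\|=\max_{z\in\mathbb C^r,\,|z|_\infty\le2}|f(z)|.$$

**Proof.** Put $\delta=1/(4kBL^{s-1})$ and use $\lceil e/\delta\rceil^k$ cubes. Let $\tilde\gamma$ be the Taylor polynomial of $\gamma$ of total degree less than $L$ at the center $\tau_I$. For $|\alpha|\le L$,
$$|\partial^\alpha\gamma|_\infty/\alpha!\le(BL^{s-1})^{|\alpha|}.$$
Hence $|\tilde\gamma|_\infty\le(1-1/(4k))^{-k}\le4/3$ on the complex polydisc of radius $\delta$ about $\tau_I$. Taylor's theorem gives $|\gamma-\tilde\gamma|_\infty\le k^L(4ke)^{-L}\le e^{-L}$ on $I$. By Cauchy's estimates, $|f\circ\gamma-f\circ\tilde\gamma|\le Ce^{-L}\|f\|$ on $I$.

The function $f\circ\tilde\gamma$ is bounded by $\|f\|$ on that polydisc. Its homogeneous part of degree $j$ about $\tau_I$ is therefore at most $e^{-j}\|f\|$ on $I$. Take $f_I$ to be the sum of the parts with $j<L$. ∎

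**Proof of Theorem 2.** The frequencies $\omega z$ are $O(1/p)$. For large $n$, the noise characteristic function thus has modulus at least $1/2$ at all of them.

Put $t=n^{-1/2}p^p$, which is at most $1/4$ because $\varepsilon_n\le1$. By Hoeffding's inequality, all numerators and denominators of the $\hat c_z$ are within $t$ of their means, except with probability
$$8(16p+5)^r\exp(-p^{2p}/4)\le n^{-2}.$$
The ratio of the two means is $c_z$, and $|c_z|\le1$. On this event, therefore, $|\hat c_z-c_z|\le8t$.

Let $\|\cdot\|_1$ denote the sum of the moduli of the coefficients of a trigonometric polynomial. This norm is submultiplicative, and $\|u_i\|_1=p^2/2$. The Chebyshev recurrence gives $\|T_j(u_i)\|_1\le(p^2+1)^j$. An admissible $v$ has $\sum_\alpha|v_\alpha|\le C$. Hence $\|Q\|_1\le Cp^{8rp}$, and $\|F\|_1\le p^{17rp}$ for large $p$. Consequently,
$$\sup_{x\in K_r}|\hat\lambda_p(x)-\lambda_p(x)|\le8tp^{17rp}\le\varepsilon_n.$$

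By Theorem 1(a), every marked point is within $1/p$ of an atom. When $p>4B$, the components of the graph thus correspond one-to-one to the atoms that have a marked point within that distance. By Theorem 1(b), a grid point nearest to $\mu_j$ is marked if $\pi_j>2\xi_j+4\varepsilon_n$. ∎

**Proof of Corollaries 1 and 2.** In Corollary 1 we have $\varepsilon_n\le n^{-1/4}$, and the first two values of $\xi_j$ give the stated conditions. Strong consistency follows from the Borel–Cantelli lemma.

In Corollary 2 we have $p\log p=o(\log n)$ and $L\ge\log n$. Hence $\varepsilon_n=n^{-1/2+o(1)}$, and $C^pe^{-2L}\le1/n$ for large $n$. Part (a) follows because $20rp\log p=O((\log n)^{sk/r}\log\log n)$.

In part (b), $E_j(p,L)$ depends on $n$ only through $L$ and has volume at most $CL^{sk-\kappa r}$. These volumes are summable over the powers of $2$. The set $E_j^*$ of points that lie in infinitely many of the $E_j(p,L)$ is therefore null. ∎

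**Lemma 3.** *In the setting of Section 4, let $\gamma=\gamma_a$, and suppose that $\pi_1$ and $\rho_a$ are bounded away from zero. Let $h$ be a bounded real function on $K_k$ with $\int h\,d\tau=1$, and put*
$$\Delta_\alpha=(x-\mu_1)^\alpha-\int(\gamma(\tau)-\mu_1)^\alpha h(\tau)\,d\tau.$$
*Suppose that $|\Delta_\alpha|\le D3^{|\alpha|}$ for all $\alpha$ and that $\Delta_\alpha=0$ for $|\alpha|<M$. All these quantities may depend on $n$. Then $\pi_*$ can be hidden at $x$ if*
$$\pi_*\|h\|_\infty\to0\quad\text{and}\quad n\pi_*^2D^2(9r/\sigma^2)^M/M!\to0.\tag{10}$$

**Proof.** Form $G_1$ by adding $\pi_*\delta_x$ and replacing $\rho_ag_a$ by $\rho_ag_a-\pi_*h$. The total mass is unchanged. By the first condition in (10), $G_1\in\mathcal G(s,2B)$ for large $n$.

Let $\varphi$ be the noise density. The density of $X_1$ under $G_0$ is at least $\pi_1\varphi(\cdot-\mu_1)$, and
$$\int\frac{\varphi(y-\theta)\varphi(y-\tilde\theta)}{\varphi(y-\mu_1)}\,dy=\exp\{(\theta-\mu_1)'(\tilde\theta-\mu_1)/\sigma^2\}.$$
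Expanding the exponential shows that the $\chi^2$ divergence for one observation is at most
$$\frac{\pi_*^2}{\pi_1}\sum_\alpha\frac{\Delta_\alpha^2}{\sigma^{2|\alpha|}\alpha!}\le\frac{\pi_*^2D^2}{\pi_1}\,e^{9r/\sigma^2}\frac{(9r/\sigma^2)^M}{M!}=o(1/n).$$
The Kullback–Leibler divergence for $n$ observations thus tends to zero. The $Y_l$ have the same law under both models, so Pinsker's inequality completes the proof. ∎

We shall also use the following fact. For each $k$ there is a constant $C_0\ge4$ such that every polynomial $V(\tau)=\sum_\alpha V_\alpha\tau^\alpha$ of total degree less than $2L$ satisfies
$$\sum_\alpha|V_\alpha|\le C_0^L\int_{K_k}|V|\,d\tau.\tag{11}$$
To see this, expand $V$ in products of Legendre polynomials. The $j$th Legendre polynomial is bounded by $1$, has mean square $1/(2j+1)$, and has coefficients whose moduli sum to at most $3^j$.

**Proof of Theorem 3.** Here constants may depend on $G_0$.

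(a) Let $x=\gamma(\tau_0)$ and $L=\lceil\log n\rceil$, and let $I$ be a cube of Lemma 2 that contains $\tau_0$. On $I$, let $h$ be the reproducing kernel at $\tau_0$ for polynomials of degree less than $L$ in each variable. Put $h=0$ elsewhere. Then $\int h\,d\tau=1$, and the Legendre expansion gives $\|h\|_\infty\le CL^{2k}L^{(s-1)k}$.

Lemma 2, applied to $f(z)=(z-\mu_1)^\alpha$, yields $|\Delta_\alpha|\le C3^{|\alpha|}e^{-L}\|h\|_\infty$. So (10) holds with $M=1$ and $D=C\|h\|_\infty/n$.

(b) The rank equals $r$ at some interior point of $K_k$. By the implicit function theorem, the image of $d\tau$ under $\gamma$ dominates a multiple of Lebesgue measure on some cube in $\mathbb R^r$. Applying (11) in dimension $r$ to that cube gives
$$|P(x)|\le C^M\int|P\circ\gamma|\,d\tau$$
for all $x\in K_r$ and all polynomials $P$ of total degree less than $M$.

The Hahn–Banach theorem now provides an $h$ with $\|h\|_\infty\le C^M$ and $\int(P\circ\gamma)h\,d\tau=P(x)$ for these $P$. We may take $D=1+C^M$ in Lemma 3. With $M=\lceil2\log n/\log\log n\rceil$ we have $M!=n^{2+o(1)}$, and (10) holds whenever $\pi_*\le(2C)^{-M}$. ∎

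**Proof of Theorem 4.** Here constants depend only on $r$ and $k$. Let $b\ge3$ be an integer, and put $q=r-k$, $M=b^k$ and $L=b^r$. For $\zeta\in\mathbb C^k$ and an integer $j$, write $\zeta^j=(\zeta_1^j,\ldots,\zeta_k^j)$. Define
$$H(\zeta)=\sum_{l=1}^kb^{1-l}\zeta_l,\qquad\Phi(\zeta)=\big(H(\zeta),H(\zeta^b),\ldots,H(\zeta^{b^{q-1}}),\zeta^{b^q}\big)\in\mathbb C^r.$$
Let $\|\cdot\|_*$ be the maximum modulus on the closed unit polydisc of $\mathbb C^k$. Each coordinate of $\Phi$ has norm at most $3/2$ and degree at most $b^q$.

*The model.* Put $\delta=1/C_0$, with $C_0$ as in (11), and $\gamma(\tau)=\Phi(\delta\tau)$. Fix distinct points $\mu_1,\ldots,\mu_{k+1}\in K_r$ with sum zero. Let $G_0$ give weight $1/(k+2)$ to each of them and to the overlap $\gamma$, with uniform lag density.

We have $|\Phi|_\infty\le3/4$ on the polydisc of radius $1/2$, so Cauchy's estimates give $|\partial^\alpha\gamma|_\infty\le\alpha!$. The first coordinate of $\gamma$ has derivative $\delta$ in $\tau_1$. Hence $G_0\in\mathcal G(1,B)$ with $B$ independent of $b$.

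To verify (1), write $\gamma(\tau)=\sum_l\gamma^{(l)}(\tau_l)$ with $\gamma^{(l)}(0)=0$. Take $o_l=0$ and $\ell_l=\ell$, where $\ell>0$ is less than half the smallest spacing of the $t_i$. Prescribe
$$w_{k+1}(t_i)=(A'\mu_{k+1})_i,\qquad w_l(t_i-\ell y)=\big(A'(\mu_l+\gamma^{(l)}(y))\big)_i\quad(|y|\le1,\ l\le k).$$
These prescriptions concern disjoint intervals, so they extend to smooth waveforms.

*The perturbation of the lag density.* If $P$ has total degree less than $M$, then $P\circ\Phi$ has total degree less than $L$. By Lemma 4 below and the Hahn–Banach theorem, there is a linear functional $\mathcal L$ on the real polynomials in $\zeta$ such that
$$|\mathcal L(f)|\le C^M\|f\|_*,\qquad\mathcal L(P\circ\Phi)=P(x)\quad\text{if }\deg P<M.$$
Write $[f]_L$ for the part of $f$ of total degree less than $L$. For a real polynomial $V$ of total degree less than $2L$, (11) gives
$$|\mathcal L([V(\cdot/\delta)]_L)|\le C^M\delta^{-L}\sum_\alpha|V_\alpha|\le C^M\delta^{-2L}\int|V|\,d\tau.$$
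A second application of the Hahn–Banach theorem yields a real function $h$ with $\|h\|_\infty\le C^M\delta^{-2L}$ and
$$\int f(\delta\tau)h(\tau)\,d\tau=\mathcal L([f]_L)\qquad\text{if }\deg f<2L.\tag{12}$$

Now let $f$ be a real polynomial of any degree. Each of its homogeneous parts has norm at most $\|f\|_*$. So $\|[f]_L\|_*\le L\|f\|_*$, and the parts of degree at least $2L$ contribute at most $2\delta^{2L}\|f\|_*$ to $|f(\delta\tau)|$. By (12),
$$\Big|\int f(\delta\tau)h(\tau)\,d\tau\Big|\le(L+2)C^M\|f\|_*.\tag{13}$$
Note that the large factor $\delta^{-2L}$ in the bound on $h$ does not appear in (13).

*Conclusion.* Apply (12) and (13) to $f=(\Phi-\mu_1)^\alpha$. We obtain $\int h\,d\tau=1$ and $\Delta_\alpha=0$ for $|\alpha|<M$. Since $L\le M^r$, we also obtain $|\Delta_\alpha|\le C^M3^{|\alpha|}$ for every $\alpha$.

Choose $b=\lfloor(c_1\log n)^{1/r}\rfloor$, with $c_1$ so small that $\|h\|_\infty\le C^L\le n^{1/4}$. Then $M\log M$ is of order $(\log n)^{k/r}\log\log n=o(\log n)$. If $\pi_*\le n^{-1/2}M^{M/3}$, the first quantity in (10) is at most $n^{-1/4+o(1)}$. The second is at most
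$$(C/\sigma^2)^MM^{2M/3}/M!\to0.$$
All these bounds are uniform in $x$, and Lemma 3 completes the proof. ∎

**Lemma 4.** *With the above notation, every polynomial $P$ on $\mathbb C^r$ of total degree less than $M$ satisfies*
$$|P(x)|\le C^M\|P\circ\Phi\|_*\qquad\forall x\in K_r.$$

**Proof.** Let $\mathbb T^k$ be the unit torus and fix $\upsilon\in\mathbb T^k$. The equation $\zeta^b=\upsilon$ has $M$ solutions. We first show that the values $H(\zeta)$ at these solutions are good interpolation nodes.

Suppose that two solutions $\zeta,\tilde\zeta$ first differ in coordinate $l$. Then $z=\tilde\zeta_l/\zeta_l$ is a nontrivial $b$th root of unity, so $|1-z|\ge4/b$. Since $2/(b-1)\le3/b$,
$$|H(\zeta)-H(\tilde\zeta)|\ge b^{1-l}\Big(|1-z|-\frac2{b-1}\Big)\ge\frac{b^{1-l}|1-z|}4.$$
For given $\zeta$, each pair $(l,z)$ arises from $b^{k-l}$ solutions $\tilde\zeta$. Also $\prod_z|1-z|=b\ge1$. It follows that
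$$\sum_{\tilde\zeta\ne\zeta}\log|H(\zeta)-H(\tilde\zeta)|\ge-M\log4-\sum_{l\ge1}(b-1)b^{k-l}(l-1)\log b\ge-M\log(4e),$$
because the last sum equals $M(\log b)/(b-1)$.

By Lagrange's formula, a univariate polynomial of degree less than $M$ that is bounded by $1$ at these nodes is bounded on $[-1,1]$ by $M(5/2)^M(4e)^M\le60^M$.

We claim that, for $i=0,\ldots,q$ and all $\zeta\in\mathbb T^k$,
$$\big|P\big(x_1,\ldots,x_i,H(\zeta),\ldots,H(\zeta^{b^{q-i-1}}),\zeta^{b^{q-i}}\big)\big|\le60^{iM}\|P\circ\Phi\|_*.$$
This is clear for $i=0$. Assume it for some $i<q$, and let $\zeta$ run over the solutions of $\zeta^b=\upsilon$. Only the argument $H(\zeta)$ varies, since the later arguments are functions of $\upsilon$. Interpolating in that argument gives the claim for $i+1$, with $\upsilon$ in place of $\zeta$.

For $i=q$, the claim bounds $P(x_1,\ldots,x_q,\zeta)$ on $\mathbb T^k$. The maximum principle extends this bound to $\zeta=(x_{q+1},\ldots,x_r)$. ∎
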